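# KIWI: A Kalman Optimizer Whose Regret Is Governed by the Loss Noise at the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic optimization is usually analyzed through the noise in the gradient. The KOALA optimizer rests on a different premise: the minibatch loss at a reference optimum is a noisy reading of a target value, and the variance $R$ of this one number is the noise that matters. We prove that this premise is correct for convex losses, and we determine the resulting rate.

Our method is a Kalman filter called KIWI (Kalman Iteration with Withdrawn Information). Given any $T$ convex losses with gradients bounded by $G$ on a domain of radius $D$ in $\mathbb R^n$, it sets aside $O(\bar\Gamma)$ rounds and has regret $O(\sqrt{RT\bar\Gamma})$ on the rest, where
$$\bar\Gamma=n\log\Big(1+\frac{G^2D^2}{nR}\Big)+\log(2T).$$
No term grows polynomially with $G$, $D$ or the range of the losses, and the losses may be adversarial. Lower bounds show that the rate is optimal, logarithm included, that setting rounds aside is necessary, and that no method which ignores loss values can have such a guarantee. The filter costs $\tilde O(n^2)$ amortized operations per round. A target schedule removes the need to know the target.

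## 1 Introduction

Training a model means minimizing a risk that is seen only through minibatches. The standard theory measures the difficulty of this task by the size of the stochastic gradients. With gradients of norm $G$ on a domain of radius $D$, stochastic gradient descent (SGD) has error $O(GD/\sqrt T)$. This bound is poor for badly scaled problems, even when a good model has almost the same loss on every minibatch.

Davtyan et al. (2022) model the noise of the objective instead. In KOALA, the minibatch loss at a reference optimum equals a target plus noise of variance $R$, and a Kalman filter infers the parameters from these scalar observations. If this model captures what matters, the error of a good optimizer should be controlled by $R$, with the gradients serving only as Jacobians. The convergence theorem for KOALA does not settle this. It is asymptotic and gives no rate in terms of $R$.

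The obstacle is that convexity makes a linearized loss a one-sided observation. The linearization lies below the loss at the optimum, possibly by an amount of order $GD$. A Kalman filter treats the observation as two-sided and becomes confident about something false. We repair this by injecting state noise that withdraws an old observation once the estimate has moved well past it.

**This paper makes the following contributions:** 1) We prove a regret bound governed by the deviations of the comparator's own losses from the targets, for all comparators at once; 2) We deduce risk bounds that need only a second moment of the loss noise; 3) We give a schedule for unknown targets; 4) We prove matching lower bounds; 5) We show that the amortized cost is that of a full-covariance Kalman filter, up to logarithms.

## 2 Prior Work

**First-Order Methods.** Online gradient descent has regret $O(GD\sqrt T)$ (Zinkevich 2003). Stochastic Polyak steps use loss values to set the step size (Loizou et al. 2021), but their rates remain polynomial in a Lipschitz or smoothness constant.

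**Second-Order Methods.** Online Newton Step (Hazan, Agarwal and Kale 2007) uses the covariance recursion and log-determinant argument on which we build. Cutting-plane methods depend only logarithmically on $GD$ (Nemirovski and Yudin 1983). They can be run with quadratic work per step (Jiang et al. 2020; arXiv:2612.37288), so the noiseless case of our result is not new. Stochastic versions control the error of an averaged gradient (Marsden et al. 2025). For independent samples and known $R$, one could also feed a cutting-plane method with large minibatches, but this gives no guarantee for arbitrary sequences.

**Adaptive.** For finitely many experts with bounded losses, regret bounds in terms of the comparator's own losses are known (Cesa-Bianchi, Mansour and Stoltz 2007). Variance regularization gives batch analogues for bounded losses (Maurer and Pontil 2009; Duchi and Namkoong 2019).

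The closest results to ours are the full-matrix bounds of van Erven and Koolen (2016), Mhammedi and Koolen (2020), and Chen, Luo and Wei (2021). They involve the *linearized* losses and have additive terms at least linear in $G$. The difference is substantial. For $\ell(x)=(1-Gx)_+$ and large $GD$, the loss at $u=D$ is zero, while its linearization at $0$ equals $1-GD$ there. Van Erven et al. (2021) measure regret outside a set of outlier rounds, with bounds linear in the gradient norms of the other rounds.

**Kalman filtering.** De Vilmarest and Wintenberger (2021) analyze the extended Kalman filter for generalized linear models. KOALA++ (Xia, Davtyan and Favaro 2025) refines the covariance approximation of KOALA.

**Borrowed techniques.** We use the following ideas from earlier work.

- Lifting a parameter and a learning rate to one vector appears in Grand-Clément, Kwon and Orabona (2026) and arXiv:2612.49342.
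- Our treatment of the domain is from Cutkosky and Orabona (2018) and Cutkosky (2020).
- Scaling down surprising observations is related to the clipping of Cutkosky (2019).
- Dropping cuts whose slack has grown goes back to Atkinson and Vaidya (1995).
- Our weights are accuracy certificates in the spirit of Nemirovski, Onn and Rothblum (2010).
- Our main lower bound adapts the block construction of Ben-David, Pál and Shalev-Shwartz (2009).

## 3 Regret Minimization through Kalman Filtering

We write $|\cdot|$ for the Euclidean norm and $C$ for an absolute constant whose value may change. Let $\mathcal X\subset\mathbb R^n$ be nonempty, closed and convex, with $|x|\le D$ on $\mathcal X$.

### 3.1 Modeling Noise in the Loss

In round $t$ the learner plays $x_t\in\mathcal X$. It then receives the value $\ell_t(x_t)$ of a convex loss, a subgradient $g_t$ at $x_t$, and a target $c_t\in\mathbb R$. Losses and targets may be chosen adversarially. The *loss noise* of a comparator $u\in\mathcal X$ is
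$$V(u)=\sum_{t=1}^T\big(\ell_t(u)-c_t\big)^2 .$$
In the observation model of KOALA, the reference optimum has $\mathbb E V=RT$.

After seeing a round, the learner may *discard* it. If $\mathcal D$ is the set of discarded rounds, the *kept regret* is
$$\mathrm{Reg}(u)=\sum_{t\le T,\ t\notin\mathcal D}\big(\ell_t(x_t)-\ell_t(u)\big).$$
Discarded rounds play the role of mistakes in a mistake bound. We want both $|\mathcal D|$ and $\mathrm{Reg}(u)$ to be small.

### 3.2 The Measurement Noise as Part of the State

The state of the filter is $\theta=\eta\,(y,1)\in\mathbb R^{n+1}$. Here $y$ estimates the parameters and $1/\eta$ is the noise level that the filter assumes. Let $e$ be the last basis vector, so that $\eta=e^\top\theta$.

The learner plays the projection $x_t$ of $y_t$ onto $\mathcal X$. If $y_t=x_t$, put $\tilde g_t=g_t$. Otherwise put $\nu=(y_t-x_t)/|y_t-x_t|$ and $\tilde g_t=g_t-\min\{0,g_t^\top\nu\}\,\nu$. Define
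$$f_t(u)=\ell_t(x_t)+\tilde g_t^\top(u-x_t),\qquad h_t=\big(-\tilde g_t,\ c_t-f_t(0)\big).$$
We have $\tilde g_t^\top\nu\ge0$, and $\nu^\top(u-x_t)\le0$ for $u\in\mathcal X$. Hence
$$|\tilde g_t|\le|g_t|,\qquad f_t(y_t)\ge\ell_t(x_t),\qquad f_t(u)\le\ell_t(u)\quad(u\in\mathcal X).\tag{1}$$
Also, $h_t^\top(u,1)=c_t-f_t(u)$ for all $u\in\mathbb R^n$.

The filter uses the linear observation "$h_t^\top\theta=1$, with unit noise". In the original variables, this says that the linearized loss equals $c_t-1/\eta$ with noise variance $1/\eta^2$. It is the observation of KOALA, with the noise level estimated jointly with the parameters.

### 3.3 State Noise as Withdrawal of Information

Once the estimate has moved far enough in the direction that an old observation asked for, we remove that observation from the precision matrix and leave the mean unchanged. This is a Kalman prediction step with state noise of rank one.

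> **Algorithm 1: KIWI**
>
> Fix $\varepsilon>0$ and $\gamma=1/40$. Initialize $\theta=0$ and $P=\varepsilon^{-2}\,\mathrm{diag}(D^2I_n,1)$.
>
> **Procedure** Observe$(z,\mu)$:
>
> - *Update.* Set $P\leftarrow P-\dfrac{Pzz^\top P}{1+z^\top Pz}$, and then $\theta\leftarrow\theta+P\big((1-z^\top\theta)z+\mu e\big)$. Mark $z$ as active.
> - *Predict.* While some active $z_i$ has $z_i^\top\theta\ge\frac12$, set $P\leftarrow P+\dfrac{Pz_iz_i^\top P}{1-z_i^\top Pz_i}$ and mark $z_i$ as withdrawn.
>
> **For** $t=1,2,\dots$
>
> 1. While $\eta<2\sqrt{e^\top Pe}$, call Observe$\big(\gamma e/\sqrt{e^\top Pe},\,0\big)$. Each call is a *scale step*.
> 2. Write $\theta=\eta(y_t,1)$, play $x_t$, and form $f_t$ and $h_t$.
> 3. Let $\lambda_t=\min\big\{1,\ \gamma\big/\sqrt{h_t^\top Ph_t+(h_t^\top\theta)^2}\big\}$, with $\lambda_t=1$ if $h_t=0$.
> 4. Discard round $t$ if $\lambda_t<1$ and $\ell_t(x_t)>c_t$.
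> 5. Call Observe$\big(\lambda_th_t,\ \lambda_t(f_t(y_t)-c_t)\big)$. This call is a *loss step*.

Discarding affects only the accounting. The filter learns from every round.

### 3.4 Target Scheduling

When no target is known, we run the filter in epochs and restart it in each. Given integers $b$ and $k$, epoch $j$ ends when it has $\tau_j$ kept rounds, where $\tau_j=16b$ for $j\le k$ and $\tau_j=2\tau_{j-1}$ afterwards. Let $m_j$ be the learner's average loss on those rounds. Epoch 1 uses the target $0$, and epoch $j>1$ uses the target $m_{j-1}$.

At the end of epoch $k$, choose $i^*\le k$ with the smallest $m_{i^*}$ and discard all epochs before $i^*$. If the run ends sooner, discard every round.

## 4 Convergence Analysis

The analysis shows that the mean of the filter is always in equilibrium under a positive reweighting of the observations. The squared distance of the weights from one is bounded by a log-determinant. Positivity lets us replace the linearized losses by the true ones, and Cauchy–Schwarz then produces $V(u)$.

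Let $M=\max_{t\le T}\big(|\ell_t(x_t)-c_t|+D|g_t|\big)$ and
$$\Gamma=n\log\Big(1+\frac{D^2}{n\varepsilon^2}\sum_{t\le T}|g_t|^2\Big)+\log\Big(2+\frac{TM}{\varepsilon}\Big).$$

**Theorem 1.** *For every $\varepsilon>0$, all convex losses, all targets and every $T$, Algorithm 1 discards at most $C\Gamma$ of the first $T$ rounds. Simultaneously for all $u\in\mathcal X$,*
$$\mathrm{Reg}(u)\le C\sqrt{\Gamma\,\big(\varepsilon^2+V(u)\big)}.$$

*Proof.* See Supplementary Material A. ∎

The algorithm needs no knowledge of $T$, $G$, $M$ or $V(u)$, and a very small $\varepsilon$ costs only a logarithm. If $|g_t|\le G$ and $V(u)\le RT$, the choice $\varepsilon^2=RT$ gives $\Gamma\le C\bar\Gamma$, with $\bar\Gamma$ as in the abstract. Since $\log(1+x)\le x$, the resulting bound is at most $C\big(GD\sqrt T+\sqrt{RT\log(2T)}\big)$ in every dimension. It is far below the SGD rate when $nR\ll G^2D^2$.

Now let $\ell_t=\ell(\xi_t;\cdot)$ for independent and identically distributed $\xi_t$, and let $L(x)=\mathbb E\,\ell(\xi;x)$. Assume that the chosen subgradients are measurable and bounded on $\mathcal X$ by $G(\xi)$, where $\mathbb E\,G(\xi)^2\le G^2$.

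**Corollary 1.** *Suppose that $\hat x\in\mathcal X$ satisfies $\mathbb E(\ell(\xi;\hat x)-c)^2\le R$, with $R>0$. Run Algorithm 1 with $c_t=c$ and $\varepsilon^2=RT$.*

*(a) Let $\mathcal A_t$ be the set of samples that would cause round $t$ to be discarded. For $\tau$ uniform on $\{1,\dots,T\}$ and a fresh sample $\xi$,*
$$\Pr(\xi\in\mathcal A_\tau)\le \frac{C\bar\Gamma}{T},\qquad \mathbb E\big[(\ell(\xi;x_\tau)-\ell(\xi;\hat x))\,\mathbf 1_{\xi\notin\mathcal A_\tau}\big]\le C\sqrt{\frac{R\bar\Gamma}{T}}.$$

*(b) If $\ell(\xi;x)-\ell(\xi;\hat x)\le B$ for all $\xi$ and $x$, the average $\bar x$ of all iterates satisfies*
$$\mathbb EL(\bar x)-L(\hat x)\le C\sqrt{R\bar\Gamma/T}+CB\bar\Gamma/T.$$

*(c) If $\hat x$ minimizes $L$, $\operatorname{Var}\ell(\xi;x)\le R$ for all $x$, and $T\ge C\bar\Gamma$, then with probability at least $0.9$ the average $\bar x$ of the kept iterates satisfies*
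$$L(\bar x)-L(\hat x)\le C\sqrt{R\bar\Gamma/T}.$$

*Proof.* See Supplementary Material B. ∎

Part (a) assumes small noise at a single point. Part (c) covers the model in which KOALA gives the minibatch loss the same variance at every point, and it bounds the ordinary excess risk. Neither part needs Gaussian noise.

Without a target, the empirical variance of the comparator's losses takes the place of $V(u)$.

**Theorem 2.** *Suppose that $|\ell_t|\le B$ on $\mathcal X$ and $|g_t|\le G$. Let $0<\varepsilon\le B$ and $\Lambda=\log(2+T(B+GD)/\varepsilon)$. Run the schedule of Section 3.4 with $b=\lceil Cn\Lambda\rceil$ and $k=1+\lceil\log_2(TB/\varepsilon)\rceil$. It discards $O(n\Lambda^2)$ rounds, and for all $u\in\mathcal X$,*
$$\mathrm{Reg}(u)\le C\Lambda\sqrt{n\Big(\Lambda\varepsilon^2+\min_{c\in\mathbb R}\sum_{t\le T}(\ell_t(u)-c)^2\Big)}.$$

*Proof.* See Supplementary Material C. ∎

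## 5 Ablations

We now show that each feature of Theorem 1 is needed. Let $\mathcal X$ be the ball of radius $D$ and let all targets be zero.

**Theorem 3.** *Let $0<\sigma\le GD/3$ and $K=n\log\big(1+G^2D^2/(n\sigma^2)\big)$. There is an integer $N\in[K/C,\,CK]$ such that the following holds for $T\ge N$. Consider any randomized learner that sees all of $\ell_t$ after round $t$ and discards at most $m$ rounds, chosen in hindsight. In each case below, there are random $G$-Lipschitz convex losses and a comparator $u$ with the stated properties.*

*(a) $|\ell_t(u)|\le\sigma$ for all $t$, and $\mathbb E\,\mathrm{Reg}(u)\ge\sigma\big(\sqrt{NT}/4-2m\big)$.*

*(b) $V(u)=0$, and $\mathbb E\,\mathrm{Reg}(u)\ge\sigma(N/2-m)$.*

*(c) If the learner's plays depend on the losses only through their gradients, then $V(u)=0$ and $\mathbb E\,\mathrm{Reg}(u)\ge GD\big(\sqrt{T/2}-2m\big)$.*

*Proof.* See Supplementary Material D. ∎

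**The rate.** Put $R=\sigma^2$. For $T\le e^K$, Theorem 1 discards $O(K)$ rounds and has regret $O(\sqrt{RKT})$. Part (a) matches this once $T$ is a large enough multiple of $K$. In this range, and with this allowance of discarded rounds, the minimax regret is
$$\Theta\left(\sqrt{R\,T\,n\log\Big(1+\frac{G^2D^2}{nR}\Big)}\right).$$

**The discarded rounds.** Take $\sigma=\varepsilon$ and $\max\{n,N\}\le T\le GD/\varepsilon$ in part (b). Then $\Gamma=O(N)$, and Theorem 1 gives regret $O(\varepsilon\sqrt N)$. A learner that discards at most $N/4$ rounds has expected regret at least $\varepsilon N/4$. The number of discarded rounds is therefore of optimal order.

**The loss values.** Part (c) applies to SGD, Adam and any other method driven by gradients alone. They pay $GD\sqrt T$ even when the comparator has no loss noise.

**Memory and time complexity.** The prediction step appears to require a scan of all past observations. This can be avoided.

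**Proposition 1.** *(a) A version of Algorithm 1 with delayed inspections satisfies Theorem 1. It uses $T$ projections and $O\big((T+\Gamma)(n^2+n\Gamma+\Gamma\log(T+\Gamma))\big)$ operations on real numbers.*

*(b) Given an upper bound $\Gamma_0$ on $\Gamma$, Algorithm 1 can be run while storing $O(n^2+n\Gamma_0^2)$ numbers.*

*Proof.* See Supplementary Material E. ∎

The two parts describe separate implementations.

## 6 Conclusions

For convex losses, the noise of the loss at a reference optimum determines the optimal regret outside a small set of rounds, and the size of the gradients enters only through a logarithm. A Kalman filter on the scalar loss attains this rate once it estimates its own noise level and withdraws outdated observations. The result justifies the noise model of KOALA, but it does not cover KOALA's scalar covariance approximation or nonconvex networks. Our constants are large, and we have not tested the method experimentally.

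## References

- Atkinson, D. S.; Vaidya, P. M. 1995. A cutting plane algorithm for convex programming that uses analytic centers. *Math. Programming* 69.
- Ben-David, S.; Pál, D.; Shalev-Shwartz, S. 2009. Agnostic online learning. *COLT*.
- Cesa-Bianchi, N.; Mansour, Y.; Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Chen, L.; Luo, H.; Wei, C.-Y. 2021. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*.
- Cutkosky, A. 2019. Artificial constraints and hints for unbounded online learning. *COLT*.
- Cutkosky, A. 2020. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Cutkosky, A.; Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Davtyan, A.; et al. 2022. KOALA: A Kalman optimization algorithm with loss adaptivity. *AAAI*.
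- de Vilmarest, J.; Wintenberger, O. 2021. Stochastic online optimization using Kalman recursion. *JMLR* 22.
- Duchi, J.; Namkoong, H. 2019. Variance-based regularization with convex objectives. *JMLR* 20.
- Grand-Clément, J.; Kwon, J.; Orabona, F. 2026. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531.
- Hazan, E.; Agarwal, A.; Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Jiang, H.; Lee, Y. T.; Song, Z.; Wong, S. C. 2020. An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*.
- Loizou, N.; Vaswani, S.; Laradji, I.; Lacoste-Julien, S. 2021. Stochastic Polyak step-size for SGD. *AISTATS*.
- Marsden, A.; O'Carroll, L.; Sidford, A.; Zhang, C. 2025. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
- Maurer, A.; Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. *COLT*.
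- Mhammedi, Z.; Koolen, W. M. 2020. Lipschitz and comparator-norm adaptivity in online learning. *COLT*.
- Nemirovski, A.; Onn, S.; Rothblum, U. G. 2010. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
- Nemirovski, A.; Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- *Optimal oracle complexity across all dimensions with quadratic work per iteration.* arXiv:2612.37288.
- *Revisiting universal online convex optimization.* arXiv:2612.49342.
- Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Math.* 58.
- van Erven, T.; Koolen, W. M. 2016. MetaGrad: Multiple learning rates in online learning. *NeurIPS*.
- van Erven, T.; Sachs, S.; Koolen, W. M.; Kotłowski, W. 2021. Robust online convex optimization in the presence of outliers. *COLT*.
- Xia, Z.; Davtyan, A.; Favaro, P. 2025. KOALA++: Efficient Kalman-based optimization with gradient-covariance products. *NeurIPS*.
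- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Supplementary Material

### A Proof of Theorem 1

Index the calls to Observe by $i$, with arguments $(z_i,\mu_i)$. A subscript $t$ refers to the loss step of round $t$. Let
$$a_i=z_i^\top\theta,\qquad s_i=z_i^\top Pz_i,$$
both evaluated just before the call.

Give each active observation the *weight* $\rho_i=1-z_i^\top\theta$, which changes with $\theta$. When an observation is withdrawn, its weight is frozen. Put $H=P^{-1}$ and $H_0=\varepsilon^2\mathrm{diag}(D^{-2}I_n,1)$, and define the *energy*
$$\mathcal E=\theta^\top H_0\theta+\sum_i(1-\rho_i)^2 .$$

**Lemma 1 (equilibrium).** *After every update and every withdrawal,*
$$H=H_0+\sum_{i\text{ active}}z_iz_i^\top,\qquad H_0\theta=\sum_i(\rho_iz_i+\mu_ie).\tag{2}$$

*Proof.* The first identity follows from the Sherman–Morrison formula. A withdrawal is well defined because $H-z_iz_i^\top\succeq H_0\succ0$. Given the first identity, the second is equivalent to
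$$H\theta=\sum_{i\text{ active}}z_i+\sum_{i\text{ withdrawn}}\rho_iz_i+\sum_i\mu_ie .$$
This holds initially. An update preserves it, since the new values satisfy
$$H'\theta'=H'\theta+(1-z^\top\theta)z+\mu e=H\theta+z+\mu e.$$
A withdrawal changes neither $\theta$ nor any weight, so it preserves the second identity in (2). ∎

**Lemma 2 (one step).** *At all times $\eta\ge0$ and $\rho_i\ge1/4$, and every call has $s_i\le\gamma^2$. A loss step increases $\mathcal E$ by at most $3s_i-a_i^2/2$. A scale step increases it by at most $200s_i$.*

*Proof.* Withdrawals leave $\mathcal E$ unchanged, and
$$\mathcal E=\theta^\top H\theta+\sum_{i\text{ withdrawn}}(1-\rho_i)^2.$$
Consider one update and drop its index. Let $q=(1-a)z+\mu e$, so that $\theta'-\theta=P'q$. Define the *step length* $\delta$ by
$$\delta^2=(\theta'-\theta)^\top H'(\theta'-\theta)=q^\top P'q\le q^\top Pq.$$
Expanding $\theta'^\top H'\theta'$ gives
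$$\mathcal E'-\mathcal E=a^2+2\theta^\top q+\delta^2=2a-a^2+2\mu\eta+\delta^2.\tag{3}$$

*Loss step.* Line 1 ensures that $\eta>0$ and $e^\top Pe\le\eta^2/4$. Line 3 ensures that $s+a^2\le\gamma^2$. Since $a=\lambda_t\eta(c_t-f_t(y_t))$, we have $\mu\eta=-a$. Therefore
$$\delta^2\le2(1-a)^2s+2\mu^2e^\top Pe\le3s+a^2/2.\tag{4}$$
By (3), $\mathcal E'-\mathcal E=-a^2+\delta^2\le3s-a^2/2$. Also $\delta\le2\gamma$, so $|\eta'-\eta|\le\delta\sqrt{e^\top P'e}\le\gamma\eta$. Hence $\eta'>0$.

*Scale step.* Here $s=\gamma^2$ and $\mu=0$. By induction $\eta\ge0$, so $0\le a<2\gamma$. The vector $q$ is a positive multiple of $e$, so $\eta$ increases. Moreover $\delta^2\le s$, and (3) gives
$$\mathcal E'-\mathcal E\le4\gamma+\gamma^2\le5\gamma=200s.$$

*Weights.* Before an update, every active observation and the new one satisfy $z_i^\top\theta<1/2$. Since $z_iz_i^\top\preceq H'$, the update changes $z_i^\top\theta$ by at most $\delta\le1/20$. Thus all weights stay above $1/4$. ∎

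**Lemma 3 (counting).** *Every loop in line 1 terminates. After $T$ rounds, each of the following is at most $C\Gamma$: the energy, the sums $\sum_is_i$ and $\sum_ta_t^2$, the number of scale steps, the number of withdrawals, and the number of rounds with $\lambda_t<1$.*

*Proof.* Consider the moment after any call to Observe at which exactly $T$ loss steps have been made, with $M=0$ if $T=0$. Put $S=\sum_is_i$ and $\Phi=\log\det(HH_0^{-1})$. Summing Lemma 2 gives
$$\mathcal E+\tfrac12\sum_ta_t^2\le200S.\tag{5}$$

*Withdrawn observations carry at most half of $S$.* Each contributes at least $1/4$ to $\mathcal E$, so there are at most $800S$ of them. Their values $s_i$ sum to at most $800S\gamma^2=S/2$.

*Active observations are paid for by $\Phi$.* Let $i$ be active now. Let $H_{<i}$ be $H_0$ plus the sum of $z_jz_j^\top$ over those $j<i$ that are active now. All these $j$ were active when $i$ arrived, so $s_i\le z_i^\top H_{<i}^{-1}z_i$. By the matrix determinant lemma,
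$$\sum_{i\text{ active}}\log(1+s_i)\le\Phi.$$
Since $s\le2\log(1+s)$ on $[0,1]$, we obtain
$$S\le4\Phi,\qquad\mathcal E\le800\Phi.\tag{6}$$

*Bounding $\Phi$.* Let $Z$ be the sum of the positive numbers $e^\top z_i$ over all scale steps. Loss steps satisfy $|e^\top z_t|\le M$, and $\mu_t\ge-M$ by (1). The definition of $\mathcal E$ gives $\varepsilon\eta\le\sqrt{\mathcal E}$ and $\rho_t\le1+\sqrt{\mathcal E}$. The last coordinate of the second identity in (2), together with $\rho_i\ge1/4$, yields
$$Z/4\le\varepsilon\sqrt{\mathcal E}+TM(2+\sqrt{\mathcal E}).$$
Consequently,
$$e^\top He\le\varepsilon^2+TM^2+Z^2\le129(1+\mathcal E)(\varepsilon+TM)^2.$$
The upper left $n\times n$ block of $H$ is at most $\varepsilon^2D^{-2}I_n+\sum_t\tilde g_t\tilde g_t^\top$. The determinant of $H$ is at most the determinant of this block times $e^\top He$. Applying the arithmetic–geometric mean inequality to the eigenvalues of the block, and then (6), gives
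$$\Phi\le n\log\Big(1+\frac{D^2}{n\varepsilon^2}\sum_t|g_t|^2\Big)+2\log\Big(1+\frac{TM}\varepsilon\Big)+\log\big(129(1+800\Phi)\big).$$
The last term is at most $\Phi/2+C$, and $\Gamma\ge\log2$. Hence $\Phi\le C\Gamma$.

Now (5) and (6) bound $\mathcal E$, $S$, $\sum_ta_t^2$ and the number of withdrawals. A scale step has $s_i=\gamma^2$, and a round with $\lambda_t<1$ has $s_t+a_t^2=\gamma^2$, so both are counted as well. The bound on scale steps holds after each call within line 1, so that loop terminates. ∎

**Conclusion of the proof.** Let $F$ be the number of rounds with $\lambda_t<1$. By Lemma 3, $|\mathcal D|\le F\le C\Gamma$.

Fix $u\in\mathcal X$, and put $r_t=\ell_t(x_t)-c_t$ and $v_t=\ell_t(u)-c_t$. Take the inner product of the second identity in (2) with $(u,1)$. Scale steps contribute nonnegative terms. For loss steps, (1) gives $z_t^\top(u,1)\ge-\lambda_tv_t$ and $\mu_t\ge\lambda_tr_t$. Since the weights are positive,
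$$\sum_t\lambda_tr_t\le\sum_t\rho_t\lambda_tv_t+(u,1)^\top H_0\theta .$$
We have $(u,1)^\top H_0(u,1)\le2\varepsilon^2$. Write $\rho_t=1+(\rho_t-1)$ and apply Cauchy–Schwarz to get
$$\sum_t\lambda_tr_t\le\sum_t\lambda_tv_t+\sqrt{\mathcal E\,\big(2\varepsilon^2+V(u)\big)}.\tag{7}$$

A discarded round has $r_t>0$. A kept round has $\lambda_t=1$ or $r_t\le0$. Therefore $\sum_{t\notin\mathcal D}r_t\le\sum_t\lambda_tr_t$.

The numbers $\lambda_t-\mathbf 1_{t\notin\mathcal D}$ lie in $[-1,1]$ and vanish outside $F$ rounds. Therefore $\sum_t\lambda_tv_t\le\sum_{t\notin\mathcal D}v_t+\sqrt{FV(u)}$.

Substituting both inequalities into (7),
$$\mathrm{Reg}(u)\le\sqrt{FV(u)}+\sqrt{\mathcal E\,\big(2\varepsilon^2+V(u)\big)}\le C\sqrt{\Gamma\,\big(\varepsilon^2+V(u)\big)}.\qquad∎$$

### B Proof of Corollary 1

Let $\kappa=GD/\sqrt R$. We have $M\le\max_t\big(|\ell_t(\hat x)-c|+3DG(\xi_t)\big)$, so $\mathbb EM\le\sqrt{RT}(1+3\kappa)$. By Jensen's inequality,
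$$\mathbb E\,\Gamma\le n\log(1+\kappa^2/n)+\log\big(2+T(1+3\kappa)\big)\le C\bar\Gamma,$$
where the last step uses $\log(1+\kappa^2)\le n\log(1+\kappa^2/n)$. Since $\mathbb EV(\hat x)\le RT$, Theorem 1 and Cauchy–Schwarz give
$$\mathbb E|\mathcal D|\le C\bar\Gamma,\qquad\mathbb E\,\mathrm{Reg}(\hat x)\le C\sqrt{RT\bar\Gamma}.\tag{8}$$

(a) The pair $(x_t,\mathcal A_t)$ is determined before $\xi_t$ is drawn. The two quantities in (a) therefore equal $\mathbb E|\mathcal D|/T$ and $\mathbb E\,\mathrm{Reg}(\hat x)/T$.

(b) The regret over all rounds is at most $\mathrm{Reg}(\hat x)+B|\mathcal D|$. Take expectations and use the convexity of $L$.

(c) Let $\Delta_t=L(x_t)-L(\hat x)\ge0$ and $w_t=\ell_t(x_t)-\ell_t(\hat x)-\Delta_t$. Then $\mathbb Ew_t=0$ and $\mathbb Ew_t^2\le4R$. Moreover,
$$\sum_{t\notin\mathcal D}\Delta_t=\mathrm{Reg}(\hat x)-\sum_{t\le T}w_t+\sum_{t\in\mathcal D}w_t.$$
By Cauchy–Schwarz, the last sum has expectation at most $\sqrt{4RT\,\mathbb E|\mathcal D|}$. By (8), the nonnegative left side has expectation at most $C\sqrt{RT\bar\Gamma}$. Apply Markov's inequality to it and to $|\mathcal D|$. With probability at least $0.9$, the left side is at most $C\sqrt{RT\bar\Gamma}$ and at least $T/2$ rounds are kept. Convexity of $L$ completes the proof. ∎

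### C Proof of Theorem 2

All targets lie in $[-B,B]$, so each epoch has $\Gamma\le Cn\Lambda$. Choose the constant in $b$ so that, by Theorem 1, an epoch discards at most $b$ rounds and has kept regret at most $\sqrt{b(\varepsilon^2+V)}$. Here $V$ is computed over that epoch with its own target. There are $J=O(\Lambda)$ epochs, and at most $17bk+bJ=O(n\Lambda^2)$ rounds are discarded. We may assume that epoch $k$ is completed, since otherwise $\mathrm{Reg}=0$.

Fix $u$ and $c$. Let $A_j$ be the kept regret of the filter in epoch $j$, and set
$$V_j=\varepsilon^2+\sum_{t\in\text{epoch }j}(\ell_t(u)-c)^2,\qquad Q_j=\sqrt{bV_j},\qquad Q=\sum_jQ_j.$$
For a completed epoch, Cauchy–Schwarz gives
$$|\tau_j(m_j-c)-A_j|\le\sqrt{\tau_jV_j}.\tag{9}$$
Epoch $j\ge2$, whether completed or not, has at most $4\tau_{j-1}$ rounds. By the triangle inequality, (9), and $\tau_{j-1}\ge16b$,
$$A_j\le Q_j+2\sqrt{b\tau_{j-1}}\,|m_{j-1}-c|\le Q_j+2Q_{j-1}+\tfrac12|A_{j-1}|.\tag{10}$$

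Some $i\le k$ has $A_i\le5Q$. This is clear if one of $A_1,\dots,A_k$ is nonpositive. Otherwise, iterate (10) from $A_1\le2BT$ to get $A_k\le2\varepsilon+3Q\le5Q$. Since $m_{i^*}\le m_i$ and $\tau_i=\tau_{i^*}=16b$, two applications of (9) give
$$A_{i^*}\le A_i+4Q_i+4Q_{i^*}\le13Q.$$

The right side of (10) is nonnegative, so it also bounds $(A_j)_+$. Summing,
$$\sum_{j\ge i^*}(A_j)_+\le16Q+\tfrac12\sum_{j\ge i^*}|A_j|.$$
Since $A=2A_+-|A|$, we conclude that
$$\mathrm{Reg}(u)=\sum_{j\ge i^*}A_j\le32Q\le32\sqrt{bJ\sum_jV_j}.$$
Substituting $b=O(n\Lambda)$ and $J=O(\Lambda)$ and minimizing over $c$ proves the theorem. ∎

### D Proof of Theorem 3

Let $\omega_1,\omega_2,\dots$ be independent uniform signs. We use the Khinchin inequality $\mathbb E|\omega_1+\dots+\omega_\tau|\ge\sqrt{\tau/2}$ (Szarek 1976).

**Stages.** Put $\kappa=GD/\sigma\ge3$ and $d=\min\{n,\lfloor\kappa^2/9\rfloor\}$. Start from the box $[-D/\sqrt d,\,D/\sqrt d]^d\times\{0\}\subset\mathcal X$.

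A stage takes the first coordinate whose current interval has half-width $w\ge3\sigma/G$. Let $p(x)$ be the affine function of that coordinate which maps the interval onto $[-1,1]$. At the end of the stage, the interval is replaced by the quarter on which $p\in[\frac12,1]$ or the quarter on which $p\in[-1,-\frac12]$. The number of stages is
$$N=d\Big(1+\Big\lfloor\log_4\frac{\kappa}{3\sqrt d}\Big\rfloor\Big).$$
If $d<n$, both $N$ and $K$ are of order $\kappa^2$. If $d=n$, then $\kappa^2/n\ge9$ and both are of order $n\log(\kappa^2/n)$.

Let $u$ be any point of the final box. Rounds after the last stage have zero loss.

**(a)** Each stage lasts $\tau=\lfloor T/N\rfloor\ge T/(2N)$ rounds and uses
$$\ell_t(x)=\sigma\big(\omega_tp(x)+2(|p(x)|-1)_+\big).$$
This loss is convex with Lipschitz constant $3\sigma/w\le G$, and $|\ell_t(u)|\le\sigma$.

Let $\Omega$ be the sum of the signs in the stage, and keep a quarter on which $\Omega p\le-|\Omega|/2$. Then
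$$\mathbb E\sum_t\ell_t(u)\le-\frac{\sigma N}2\sqrt{\frac\tau2}\le-\frac\sigma4\sqrt{NT}.$$

The sign $\omega_t$ is independent of $x_t$ and the past. If $|p(x_t)|\le1$, then $\min\{\ell_t(x_t),\sigma\}$ has conditional mean zero. Otherwise it equals $\sigma$ for one sign and is at least $-\sigma$ for the other. So its mean is always nonnegative. Finally,
$$\mathrm{Reg}(u)\ge\sum_{t\le T}\big(\min\{\ell_t(x_t),\sigma\}-\ell_t(u)\big)-2\sigma m,$$
because each summand is at most $2\sigma$. Taking expectations proves (a).

**(b)** Each stage lasts one round, uses $\ell_t(x)=\sigma(1+2\omega_tp(x))_+$, and keeps the quarter on which $\omega_tp\le-\frac12$. The losses are nonnegative, convex and $G$-Lipschitz, and they vanish at $u$. In each of the $N$ stages, $\ell_t(x_t)\ge\sigma$ with probability at least $1/2$. At most $m$ of these rounds are discarded.

**(c)** Let $e_1$ be the first basis vector. Choose $u\in\{De_1,-De_1\}$ with $e_1^\top u\sum_t\omega_t\le0$, and set $\ell_t(x)=G\omega_te_1^\top(x-u)$. Then $V(u)=0$. The gradients do not depend on $u$, so $x_t$ is independent of $\omega_t$. The expected regret over all rounds is $GD\,\mathbb E|\sum_t\omega_t|\ge GD\sqrt{T/2}$, and each discarded round removes at most $2GD$. ∎

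### E Proof of Proposition 1

**(a)** The proof of Theorem 1 uses the withdrawal rule in only two ways: an observation is withdrawn only when $z_i^\top\theta\ge1/2$, and all weights stay at least $1/4$. We delay the inspections while preserving both properties.

Let $\pi$ be the running sum of the step lengths $\delta$ from Lemma 2. For each active observation we keep a bound $\beta_i\ge z_i^\top Pz_i$, initialized to $s_i$. Updates decrease $P$, so they preserve these bounds.

Inspect $i$ on arrival, and again whenever $\pi$ has grown by at least $1/(8\sqrt{\beta_i})$ since its last inspection. Withdraw it if an inspection finds $z_i^\top\theta\ge1/2$. After a withdrawal, add to every $\beta_i$ the increase in $z_i^\top Pz_i$, and inspect all active observations. The change in $P$ has rank one, so each increase costs $O(n)$ to compute.

An update changes $z_i^\top\theta$ by at most $\min\{\sqrt{\beta_i}\,\delta,\ 1/20\}$. Thus every active observation satisfies $z_i^\top\theta\le\frac12+\frac18+\frac1{20}<\frac34$, as required.

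When $j$ is withdrawn, put $l=z_j^\top Pz_j<1$. The remaining $\beta_i$ increase in total by at most
$$\frac{z_j^\top P(H-z_jz_j^\top)Pz_j}{1-l}=l<1.$$
By Lemma 3, $\sum_i\beta_i\le C\Gamma$ at all times.

Let $T'\le T+C\Gamma$ be the number of calls to Observe. Cauchy–Schwarz gives $\sum_i\sqrt{\beta_i}\le C\sqrt{T'\Gamma}$. By (4), the bound $\delta^2\le s$ for scale steps, and Lemma 3, it also gives $\pi\le C\sqrt{T'\Gamma}$.

Between consecutive withdrawals, observation $i$ has at most $8\sqrt{\beta_i}\,\Delta\pi$ scheduled inspections, where $\Delta\pi$ is the growth of $\pi$ in that period. Hence there are $O(T'\Gamma)$ scheduled inspections in total. The $O(\Gamma)$ withdrawals cause another $O(T'\Gamma)$. With a priority queue, an inspection costs $O(n+\log T')$, and a covariance update costs $O(n^2)$. This gives the stated total.

**(b)** Let $b=C\Gamma_0$ bound $\mathcal E$ and $\Phi$ after every call. For a set $\mathcal F$ of active observations, put $H_{\mathcal F}=H_0+\sum_{i\in\mathcal F}z_iz_i^\top$. Call $\mathcal F$ *safe* if $z_i^\top H_{\mathcal F}^{-1}z_i<1/(4b)$ for all $i\in\mathcal F$.

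While all members of a safe set are active, $\theta^\top H_{\mathcal F}\theta\le\mathcal E\le b$. Hence $|z_i^\top\theta|<1/2$ for each member. No member can be the first to be withdrawn, so none ever is, and it suffices to store $H_{\mathcal F}$.

After each call, start from the set of all active observations and remove violators of the safety condition one at a time. A member of the previous safe set never violates it, because the current set contains the previous one. Each removal lowers $\log\det(H_{\mathcal F}H_0^{-1})$ by at least $1/(4b)$, and this quantity lies in $[0,b]$. We reach a safe set after at most $4b^2$ removals. Only the removed observations need to be stored individually. ∎
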